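\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\head}[1]{\vspace{3mm}\noindent{\bf #1}}
\newcommand{\step}[1]{\vspace{2mm}\noindent\underline{\em Step #1.}}
\newcommand{\join}{\mathit{Join}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cone}{\overline{\Gamma}^*}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{The Optimal Load of Parallel Joins is Undecidable,\\ Even for Acyclic Joins with Prescribed Relation Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
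In the massively parallel computation (MPC) model, the worst-case optimal load of an acyclic join on $m$ tuples and $p$ machines is $m/p^{1/\rho}$. Tao's analysis through canonical edge covers gives a finer upper bound in terms of the individual relation sizes. We prove that the optimal bound of this finer kind is undecidable. Given an acyclic hypergraph and a size bound $m^{b(e)}$ for each relation, no algorithm can tell whether load $O(m/p)$ is attainable for all $p$ up to some power of $m$, or whether $m/p^\eps$ cannot be beaten by any polynomial factor. Here $\eps>0$ is an arbitrary constant. We then remove the individual size bounds, at the price of allowing cyclic joins. For every fixed rational $\alpha\in(0,1)$, it is undecidable whether the worst-case optimal load exponent of a given hypergraph on $m^\alpha$ machines is below a given rational number. Both results hold in the standard model, with identical machines, a constant number of rounds, and unrestricted messages.
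\end{abstract}

\noindent{\bf Keywords:} Joins, Acyclic Hypergraphs, MPC Algorithms, Entropy, Undecidability.

\section{Introduction}

The worst-case cost of a join has so far been described by small optimization problems on its hypergraph. On one machine, a linear program gives the optimal running time for every hypergraph and every choice of relation sizes \cite{agm13,nprr18}. On many machines, the same program gives the optimal load of an acyclic join, provided that only the total input size is taken into account \cite{h21,t22,ht24}. Two steps separate this from a theory as complete as the sequential one. The first is to account for the size of each relation, and the second is to allow cycles.

Tao \cite{t22} made progress on the first step by expressing the load of Hu's algorithm \cite{h21} as a short formula in the relation sizes. It is natural to look for a refinement of that formula which is tight for all acyclic joins and all sizes. This paper shows that the optimal load is undecidable after either step. The reason is that the load, unlike the result size, is sensitive to the entire geometry of entropy functions.

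\subsection{Problem Definition}\label{sec:def}

\noindent{\bf Joins.} Let $G=(V,E)$ be a hypergraph, whose vertices are called {\em attributes}. A {\em query} $Q$ on $G$ has a relation $R(e)$ over the attributes of $e$ for each $e\in E$. Its result $\join(Q)$ consists of the tuples over $V$ whose projection on every $e$ lies in $R(e)$. We write $R[U]$ for the projection of a relation $R$ on $U$. A {\em subquery} of $Q$ is obtained by replacing each relation with a subset of it. $G$ is {\em acyclic} if it has a {\em hyperedge tree}, that is, a tree on $E$ in which the hyperedges containing any one attribute are connected. $G$ is {\em clean} if no hyperedge is contained in another.

A {\em profile} of $G$ is a function $b:E\to[0,1]$ with maximum 1. A query is {\em $(b,m)$-bounded} if $|R(e)|\le m^{b(e)}$ for all $e$; its input size is then $O(m)$. The constant profile $\one$ gives the usual worst-case problem, where only the input size is bounded.

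\head{Computation Model.} There are $p$ machines, each starting with $O(m/p)$ tuples. They alternate between local computation and communication for a constant number of rounds, after which the union of their outputs must be $\join(Q)$. The {\em load} is the largest number of words that a machine receives in one round; the initial data count as received in round 0. A word has $\Theta(\log m)$ bits, and a value occupies $O(1)$ words. Messages are arbitrary. An algorithm may be randomized, in which case it must be correct with probability at least $2/3$ on every input.

For $\alpha\in(0,1)$, the {\em load exponent} $\lambda(G,b,\alpha)$ is the infimum of the numbers $\lambda$ for which some algorithm, for all large $m$, answers every $(b,m)$-bounded query on $G$ with load $O(m^\lambda)$ on $p=\lfloor m^\alpha\rfloor$ machines.

\head{Entropy Functions.} A {\em polymatroid} on $[n]=\{1,\dots,n\}$ is a monotone submodular function $h:2^{[n]}\to\mathbb{R}$ with $h(\emptyset)=0$. Random variables $X_1,\dots,X_n$ with finite ranges define a polymatroid $S\mapsto H(X_S)$, where $H$ is the Shannon entropy and $X_S=\{X_i\mid i\in S\}$. The closure of the set of these functions is denoted by $\cone_n$, and its members are {\em almost entropic}.

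\head{Math Conventions.} Hidden constants, and the number of rounds, may depend on $G$, $b$, and $\alpha$. Logarithms have base 2 unless stated otherwise.

\subsection{Previous Results}\label{sec:prev}

\noindent{\bf The AGM Bound.} If nonnegative weights $w_e$ satisfy $\sum_{e\ni X}w_e\ge1$ for every attribute $X$, then $|\join(Q)|\le\prod_e|R(e)|^{w_e}$. The best such bound is tight up to a constant factor for any prescribed relation sizes \cite{agm13}. The least possible $\sum_e w_e$ is denoted by $\rho$.

\head{Acyclic Joins.} Koutris, Beame, and Suciu \cite{kbs16} proved a load lower bound of $\Omega(m/p^{1/\rho})$, which Hu \cite{h21} matched on acyclic joins. Thus $\lambda(G,\one,\alpha)=1-\alpha/\rho$ when $G$ is acyclic. Tao \cite{t22} (see also \cite{ht24}) bounded the load by $O(\max_k(P_k/p)^{1/k})$, where $P_k$ is the largest product of $k$ relation sizes drawn from distinct signature paths of a canonical edge cover. The exponent of this bound is a piecewise linear function of the profile. Optimality for arbitrary relation sizes is known on subclasses of acyclic joins. In particular, Hu and Yi gave an instance-optimal algorithm for r-hierarchical joins \cite{hy19}, and I/O-optimal algorithms for certain acyclic joins in external memory \cite{hy16}.

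\head{Cyclic Joins.} Up to logarithmic factors, the load $m/p^{1/\rho}$ is attainable on binary relations \cite{kst22}, but not on all joins \cite{h21,ht24}. The best general upper bound is $\tilde O(m/p^{1/\kappa})$, due to Frisk, Fan, and Koutris \cite{ffk26}, for $m$ much larger than $p$. Their parameter $\kappa$ is computed by a mixed integer linear program. They leave its optimality open and propose a family of hard instances.

\head{Entropy.} We will use three known facts.
\begin{enumerate}
\item[(F1)] $\cone_n$ is a convex cone \cite{zy97}.
\item[(F2)] $\cone_4$ is not polyhedral \cite{m07}.
\item[(F3)] No algorithm decides, given $n$ and an integer vector $h$, whether $h\in\cone_n$ \cite[Theorem 1]{y25}.
\end{enumerate}
In (F3) we may assume that $h$ is a nonzero polymatroid, since the other inputs are easy. The cone $\cone_n$ is known to govern join sizes under functional dependencies and degree constraints \cite{glvv12,gt17,ans17}. When only relation sizes are given, as in this paper, that theory reduces to the AGM bound. Kupavskii and Terekhov \cite{kt26} have used (F3) to show that an exponent in extremal set theory cannot be computed exactly.

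\subsection{Our Contributions}

\noindent{\bf Acyclic Joins.} Our first theorem recovers $\cone_n$ from the load exponent of a single acyclic hypergraph.

\begin{theorem}\label{thm:acyclic}
Fix rationals $\eps,\alpha_0\in(0,1)$. From $n\ge1$ one can compute a clean acyclic hypergraph $G$, a rational $\theta\in(0,\eps]$, and an affine map $h\mapsto b_h$ with rational coefficients, with the following properties. For each polymatroid $h$ on $[n]$ with $h([n])=1$, $b_h$ is a profile of $G$, and:
\begin{enumerate}
\item[(i)] If $h$ is almost entropic, then $\lambda(G,b_h,\alpha)=1-\theta\alpha$ for all $\alpha\in(0,\alpha_0]$.
\item[(ii)] Otherwise, $\lambda(G,b_h,\alpha)<1-\theta\alpha$ for all $\alpha\in(0,\alpha_0]$. Moreover, for some $\gamma>0$ depending on $h$, two rounds and load $O(m/p)$ suffice whenever $p\le m^\gamma$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:acyclic}
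Fix rationals $\eps,\alpha_0\in(0,1)$.
\begin{enumerate}
\item[(a)] Given a clean acyclic $G$ and a rational profile $b$, no algorithm can distinguish the case where load $O(m/p)$ is attainable for all $p$ up to some positive power of $m$ from the case where $\lambda(G,b,\alpha)\ge1-\eps\alpha$ for all $\alpha\in(0,\alpha_0]$.
\item[(b)] Given also a rational $x$, it is undecidable whether $\lambda(G,b,\alpha_0)<x$.
\item[(c)] For one fixed clean acyclic $G$, the function $b\mapsto\lambda(G,b,\alpha_0)$ is not piecewise linear with finitely many polyhedral pieces.
\end{enumerate}
\end{corollary}

Part (a) says that perfect speedup cannot be told apart from almost no speedup. Part (c) excludes every formula obtained by taking finitely many maxima and minima of products of fixed powers of $p$ and the relation sizes. This covers the bound of \cite{t22}, under any choice of hyperedge trees and clusterings.

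\head{Arbitrary Joins.} Our second theorem concerns the usual worst-case problem.

\begin{theorem}\label{thm:uniform}
Fix a rational $\alpha\in(0,1)$. From a nonzero integer polymatroid $h$ one can compute a hypergraph $G$ and an integer $q$ such that $\lambda(G,\one,\alpha)\le1-1/q$, with equality if and only if $h$ is almost entropic. Hence it is undecidable, given $G$ and a rational $x$, whether $\lambda(G,\one,\alpha)<x$.
\end{theorem}

For instance, no computable rational parameter $\chi(G)$ makes $m/p^{1/\chi(G)}$ optimal up to a factor $m^{o(1)}$ for all hypergraphs at $p=\sqrt m$, or at $p=m^{0.001}$. The same construction gives undecidability in external memory (Corollary~\ref{cor:io}).

Two limits of these statements should be noted. First, Theorem~\ref{thm:uniform} and Corollary~\ref{cor:acyclic}(b) concern exact comparison. We do not show that the exponent at a fixed $\alpha$ is impossible to approximate. Second, Theorem~\ref{thm:uniform} fixes $\alpha$ before $G$. It does not contradict the optimality of $\kappa$ when $m$ exceeds a power of $p$ that depends on $G$.

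\head{Techniques.} A profile can only bound entropies from above, and upper bounds alone are always satisfiable. Our lower bounds on entropies come from the load itself. We design joins that are expensive only if many relations are nearly full {\em at the same time}, which is possible only if $h$ is almost entropic. Section~\ref{sec:core} develops the structure behind this, which we call a {\em core}. Section~\ref{sec:acyclic} places a core on every $k$-subset of a large set of relations, so that the failure of one relation per core makes the whole join easy. Section~\ref{sec:uniform} simulates a profile by attaching triangles to the relations. Each triangle consumes machines, and the main difficulty is to keep $p$ below $m$.

\section{Cores and Hard Queries}\label{sec:core}

The lemmas of this section are proved in the appendix.

\subsection{The Core of a Polymatroid}

Let $h$ be a polymatroid on $[n]$ with $a=h([n])>0$. Throughout, $k=2^n$, and $\delta$ is the distance from $h$ to $\cone_n$ in the maximum norm. Thus $\delta=0$ exactly when $h$ is almost entropic.

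\head{Keys and Caps.} The {\em core} of $h$ is the attribute set
\[
\X=\{X_1,\dots,X_n\}\cup\{Z_S\mid S\subseteq[n]\}.
\]
It has $k$ {\em keys}, namely $Y_S=X_S\cup\{Z_S\}$ for $S\subseteq[n]$. It also has $2k$ {\em cap sets} $T\subseteq\X$, each with an exponent $\cp(T)\in[0,a]$:
\[
\cp(\X)=a,\qquad \cp(X_S)=h(S)\ \ (S\ne\emptyset),\qquad \cp(\{Z_S\})=a-h(S).
\]
Let $t>1$ and $\eta\ge0$. A relation $C$ over $\X$ is {\em $(t,\eta)$-capped} if $|C[T]|\le t^{\cp(T)+\eta}$ for every cap set $T$. It is {\em keyed} if no two of its tuples have the same projection on any key.

\begin{example}
Let $n=3$ and $h(S)=\min\{|S|,2\}$. For an integer $t$, take one tuple for each $(x,y)\in\mathbb{Z}_t^2$, with $(X_1,X_2,X_3)=(x,y,x+y)$. Set $Z_\emptyset=(x,y)$, $Z_{\{1\}}=y$, and $Z_{\{2\}}=Z_{\{3\}}=x$, and make the other $Z_S$ constant. This relation is keyed and $(t,0)$-capped, and it has $t^a$ tuples. \qed
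\end{example}

Every almost entropic function behaves nearly as well as this example.

\begin{lemma}\label{lmm:dense}
If $\delta=0$, then for every $\eta>0$ and all large $t$ there is a keyed $(t,0)$-capped relation with at least $t^{a-\eta}$ tuples.
\end{lemma}

For every other polymatroid, each capped relation falls into a few parts that are polynomially deficient on some key.

\begin{lemma}\label{lmm:sparse}
If $0\le\eta<\delta$, then every $(t,\eta)$-capped relation can be partitioned into $k$ classes $C_S$, $S\subseteq[n]$, such that $|C_S[Y_S]|\le t^{a-\delta+\eta}$.
\end{lemma}

\begin{example}
Let $n=4$. Give $h$ the value 2 on singletons, 3 on the pairs other than $\{1,2\}$, and 4 on all remaining nonempty sets. This polymatroid violates the Zhang--Yeung inequality \cite{zy98}. Hence $\delta>0$ and Lemma~\ref{lmm:sparse} applies, although $h$ satisfies all Shannon inequalities. \qed
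\end{example}

\subsection{Hard Queries}

A query $Q$ with a nonempty result is {\em $(L,P)$-hard} if every subquery with at most $L$ tuples per relation produces at most $|\join(Q)|/P$ result tuples. Hardness implies a lower bound even when messages are arbitrary, by an encoding argument in the style of \cite{bks17,kbs16}.

\begin{lemma}\label{lmm:lb}
Let $\lambda>0$. Suppose that, for every $\eta>0$, there are infinitely many $m$ for which some $(b,m)$-bounded query on $G$ is $(m^{\lambda-\eta},m^{\alpha-\eta})$-hard. Then $\lambda(G,b,\alpha)\ge\lambda$.
\end{lemma}

\section{Acyclic Joins with Prescribed Sizes}\label{sec:acyclic}

This section proves Theorem~\ref{thm:acyclic} and Corollary~\ref{cor:acyclic}. Here $a=1$.

\subsection{The Hypergraph}

Set $\beta=(1+\alpha_0)/2$, and choose an integer $K$ such that $\theta=k/K$ is at most $\min\{\eps,(1-\beta)/2\}$. Let $M=\binom Kk$ and $t=m^{\beta/M}$.

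For each $k$-subset $J$ of $[K]$, create a separate copy $\X^J$ of the core. Match its $k$ keys with the $k$ elements of $J$ in any way, and let $Y^{J,i}$ be the key matched with $i\in J$. Each $i\in[K]$ belongs to $d=\theta M$ sets $J$. Create also attributes $B_1,\dots,B_K$. The hyperedges of $G$ are:
\begin{center}
\begin{tabular}{lll}
name & attributes & size bound\\ \hline
root & $\bigcup_J\X^J$ & $t^M=m^\beta$\\
guard (for each $J$ and cap set $T$) & the copy of $T$ in $\X^J$ & $t^{\cp(T)}$\\
petal $i$ (for $i\in[K]$) & $\{B_i\}\cup\bigcup_{J\ni i}Y^{J,i}$ & $m$\\
tip $i$ (for $i\in[K]$) & $\{B_i\}$ & $m/t^d$
\end{tabular}
\end{center}
Finally, add to each guard and each tip a new attribute of its own, which makes $G$ clean.

We obtain a hyperedge tree by attaching the guards and petals to the root, and each tip to its petal. The hypergraph depends on $n$ but not on $h$. The last column defines $b_h$, which is affine in $h$.

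\subsection{An MPC Algorithm}

Let $p\le m^{\alpha_0}$, and define
\[
\gamma=\min\Big\{\frac{\beta\delta}{M},\frac{\beta-\alpha_0}{M},\frac{1-\beta}{2}\Big\},\qquad u=\min\{p,m^\gamma\},\qquad g=(p/u)^{1/M}.
\]
Then $u\le t^\delta$ and $gu\le t$. We will achieve load $O(\Lambda)$, where
\begin{equation}\label{eqn:load}
\Lambda=\frac{m}{g^du}=\frac{m}{p^\theta u^{1-\theta}}\ \ge\ \frac mp.
\end{equation}

\step{1} Broadcast the root, guard, and tip relations. The load is $O(\Lambda)$ because $\Lambda\ge m^{1-\theta-\gamma}\ge m^\beta$ and $\Lambda\ge m/(gu)^d\ge m/t^d$. Every machine then carries out Steps 2 and 3 locally, in the same way.

\step{2} For each $J$, let $C^J$ be the set of tuples over $\X^J$ that agree with some tuple in every guard of $J$. This relation is $(t,0)$-capped. If $\delta>0$, partition it by Lemma~\ref{lmm:sparse} with $\eta=0$. If $\delta=0$, keep it as one class. Either way, each class has a key on which it takes at most $t^{1-\delta}\le t/u$ distinct values.

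There are $O(1)$ ways to choose a class for every $J$. We handle them simultaneously and describe one. Let $i(J)\in J$ be such that the class chosen for $J$ takes at most $t/u$ values on $Y^{J,i(J)}$. Fewer than $k$ elements of $[K]$ differ from all the $i(J)$, since any $k$ such elements would form a set $J$ that does not contain $i(J)$. Fix a $k$-subset $J^*$ that contains all those elements.

\step{3} For each $J\ne J^*$, scan the chosen class in the order of $Y^{J,i(J)}$ and cut it into groups. Close a group when it has $\lceil t/g\rceil$ tuples, or when the next tuple would raise its number of key values above $\lceil t/(gu)\rceil$. Each rule applies at most $g$ times, so there are $O(g)$ groups. For $J^*$, cut the class arbitrarily into $O(gu)$ groups of at most $\lceil t/(gu)\rceil$ tuples.

A {\em cell} is a choice of one group for every $J$. There are $O(g^Mu)=O(p)$ cells, and each machine takes $O(1)$ of them.

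\step{4} Send a tuple of petal $i$ to a cell if its $B_i$-value appears in tip $i$ and, for every $J\ni i$, its projection on $Y^{J,i}$ appears in the cell's group for $J$. Each machine outputs the join of the tuples it has received.

\head{Analysis.} A result tuple projects on each $\X^J$ to a member of $C^J$. It therefore determines a choice of classes and a cell, and that cell receives all of its petal tuples. So the algorithm is correct.

Fix a cell and a petal $i$. Each of the $d$ keys $Y^{J,i}$ takes $O(t/g)$ values in the cell. At least one of them takes only $O(t/(gu))$ values, because $i\in J^*$ or $i=i(J)$ for some $J\ne J^*$. The number of tuples of petal $i$ sent to the cell is thus
\[
O\Big(\frac m{t^d}\cdot\Big(\frac tg\Big)^d\cdot\frac1u\Big)=O(\Lambda).
\]
By \eqref{eqn:load}, we have $\lambda(G,b_h,\alpha)\le1-\theta\alpha-(1-\theta)\min\{\alpha,\gamma\}$. This gives the upper bound in Theorem~\ref{thm:acyclic}(i). If $\delta>0$, then $\gamma>0$, and $\Lambda=m/p$ for $p\le m^{\min\{\gamma,\alpha_0\}}$. This proves Theorem~\ref{thm:acyclic}(ii).

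\subsection{A Matching Lower Bound}

Suppose $\delta=0$. Fix $\eta>0$, and take a keyed $(t,0)$-capped relation $C$ with $|C|\ge t^{1-\eta}$ from Lemma~\ref{lmm:dense}. Let $D=\lfloor m/t^d\rfloor$. Consider the set $\Omega=C^M\times[D]^K$ of tuples in which each $\X^J$ ranges over $C$, each $B_i$ ranges over $[D]$, and the remaining attributes are constant.

Define $R(e)=\Omega[e]$ for every hyperedge $e$. The query is $(b_h,m)$-bounded and its result is $\Omega$. Because $C$ is keyed, every petal has exactly $N=|C|^dD\ge m^{1-\eta}/2$ tuples.

Regard each $\X^J$ as a single attribute with domain $C$. A tuple of petal $i$ determines the value of this attribute for every $J\ni i$, again because $C$ is keyed. Each such attribute lies in $k$ petals. Apply the AGM bound with weight $1/k$ on the petals and $1-1/k$ on the tips. It shows that a subquery with at most $L$ tuples per relation has at most $L^{K/k}D^{K(1-1/k)}$ result tuples. On the other hand, $|\Omega|=N^{K/k}D^{K(1-1/k)}$, since $dK/k=M$.

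The query is therefore $(L,(N/L)^{1/\theta})$-hard for every $L>0$. Take $L=N/m^{\theta\alpha}$. As $\eta$ was arbitrary, Lemma~\ref{lmm:lb} yields $\lambda(G,b_h,\alpha)\ge1-\theta\alpha$. This finishes the proof of Theorem~\ref{thm:acyclic}.

\head{Proof of Corollary~\ref{cor:acyclic}.} By (F1), a nonzero integer polymatroid $h$ is almost entropic exactly when $h/h([n])$ is. Parts (a) and (b) follow from Theorem~\ref{thm:acyclic} and (F3). For (c), take $n=4$. The set of polymatroids $h$ with $h([4])=1$ and $\lambda(G,b_h,\alpha_0)=1-\theta\alpha_0$ is the section of $\cone_4$ at $h([4])=1$, which is compact and convex. If the function were piecewise linear, this set would be a finite union of polytopes, and hence a polytope. Then $\cone_4$ would be polyhedral, contrary to (F2). \qed

\section{Arbitrary Joins with a Common Size Bound}\label{sec:uniform}

This section proves Theorem~\ref{thm:uniform}. Now $h$ has integer values, so $a\ge1$. We will choose a large integer $\ell\ge k$ in Section~\ref{sec:assemble}. Define
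\[
q=\ell+a+1,\qquad t=m^{1/q},\qquad L=m/t=t^{\ell+a}.
\]

To {\em split} a query is to replace it with subqueries whose results partition its result. A {\em $P$-decomposition} is a split into $O(P)$ subqueries, called {\em cells}, of $O(L)$ tuples each. We will often {\em pack} weighted values: if each weighs at most $w$ and together they weigh $w'$, a scan divides them into at most $1+w'/w$ groups of weight at most $2w$.

\subsection{A Hypergraph with Discounts}\label{sec:discount}

We begin with a hypergraph $G_1$ in which each hyperedge $e$ has an integer {\em discount} $\disc(e)\ge0$. A query on $G_1$ is {\em legal} if $|R(e)|\le m/t^{\disc(e)}$ for all $e$. The attributes are those of the core $\X$, a set $\Phi=\{F_1,\dots,F_\ell\}$, an attribute $A_S$ for each $S\subseteq[n]$, and $B_0$, $B_1$, $W$. In the table, $S$ ranges over the subsets of $[n]$, $T$ over the cap sets, and $i$ over $[\ell]$.
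\begin{center}
\begin{tabular}{lll}
hyperedge & size bound & discount\\ \hline
petal $e_S=\Phi\cup Y_S\cup\{A_S\}$ & $m$ & 0\\
hub $\{B_0\}\cup\{A_S\mid S\subseteq[n]\}$ & $m$ & 0\\
probe $(e_\emptyset\setminus\{F_i\})\cup\{W\}$ & $m$ & 0\\
$\{W,B_1\}$ & $m$ & 0\\ \hline
$\{B_1\}$ & $L$ & 1\\
$Y_S\cup\{A_S\}$ & $L$ & 1\\
$\Phi$ & $t^\ell$ & $a+1$\\
$\Phi\cup\{A_S\}$ & $t^{\ell+1}$ & $a$\\
$\Phi\cup T$ & $t^{\ell+\cp(T)}$ & $a+1-\cp(T)$
\end{tabular}
\end{center}
Every hyperedge in the lower half has a positive discount, so its relation has at most $L$ tuples. Let $\Delta$ be the sum of all discounts. It is essential that {\em $\Delta$ does not depend on $\ell$}.

The bounds on $\Phi\cup T$ enforce the caps for a typical $\Phi$-value only if there are nearly $t^\ell$ such values. The probes will ensure that a query with far fewer $\Phi$-values is easy. There are $\ell$ probes, but they need no discount.

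\begin{lemma}\label{lmm:g1}
Let $\mu=3-1/k$.
\begin{enumerate}
\item[(i)] If $\delta=0$, then for every $\eta>0$ and all large integers $t$, some legal query on $G_1$ is $(L,t^{\mu-\eta})$-hard.
\item[(ii)] Every legal query on $G_1$ has a $t^{\mu-\gamma}$-decomposition, where $\gamma=\min\{\delta/3,1\}/(2\ell k)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of (i).} Take $C$ from Lemma~\ref{lmm:dense}. Let $\Omega$ be the product set in which $\X$ ranges over $C$, $B_0$ over $[t^{q-k}]$, $B_1$ over $[t^{q-1}]$, and each of $F_i$, $A_S$, $W$ over $[t]$. Define $R(e)=\Omega[e]$.

Each petal and each probe has $t^{\ell+1}|C|\le m$ tuples, and $R(Y_S\cup\{A_S\})$ has $t|C|\le L$ tuples. The other size bounds are immediate. The query is thus legal. Its result is $\Omega$, and $|\Omega|=t^\ell|C|\cdot t^{2q}\ge t^{3q-1-\eta}$.

As before, regard $\X$ as one attribute, which belongs to every petal. Apply the AGM bound with weight $1/k$ on each petal, $1-1/k$ on the hub, $1$ on $\{W,B_1\}$, and $1/k$ on the domain of $B_0$, viewed as a unary relation. A subquery with at most $L$ tuples per relation has at most
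\[
L^{3-1/k}\,t^{(q-k)/k}=t^{3q-4+1/k}\le|\Omega|/t^{\mu-\eta}
\]
result tuples. \qed

\head{Proof of (ii).} Set $\eta=\min\{\delta/3,1\}$ and $y=t^{\eta/(2\ell)}$, so that $y^{1/k}=t^\gamma$.

\step{1} Delete from each $R(e')$ the tuples whose projection on some hyperedge $e\subset e'$ is missing from $R(e)$. Then semi-join every petal with $R(\Phi\cup\X)$. The size bounds on $Y_S\cup\{A_S\}$, $\Phi\cup\X$, and $\{B_1\}$ now give:
\begin{quote}
$(*)$ Each $\Phi$-value and each $A_S$-value occurs in at most $L$ tuples of $R(e_S)$. Each $W$-value occurs in at most $L$ tuples of $R(\{W,B_1\})$.
\end{quote}

\step{2} Skip this step if $\delta=0$. Otherwise, call a $\Phi$-value {\em heavy} if it occurs in more than $t^{\cp(T)+\eta}$ tuples of some $R(\Phi\cup T)$, or in more than $t^{1+\eta}$ tuples of some $R(\Phi\cup\{A_S\})$. Call it {\em light} otherwise. There are at most $3k\,t^{\ell-\eta}$ heavy values.

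For each light value, the tuples of $R(\Phi\cup\X)$ with that value form a $(t,\eta)$-capped relation over $\X$. Partition them by Lemma~\ref{lmm:sparse}. Now split the query into $k+1$ subqueries.
\begin{itemize}
\item In $Q_S$, for $S\subseteq[n]$, restrict $R(\Phi\cup\X)$ to class $S$ of every light value, and semi-join $R(e_S)$ with it.
\item In $Q_{\rm heavy}$, restrict $R(\Phi\cup\X)$ and $R(e_\emptyset)$ to the heavy values.
\end{itemize}
In $Q_S$, counting the choices for $\Phi$, then $Y_S$, then $A_S$ gives
\begin{equation}\label{eqn:light}
|R(e_S)|\le t^\ell\cdot t^{a-\delta+\eta}\cdot t^{1+\eta}\le m/t^\eta\le m/y.
\end{equation}

\step{3} In each current subquery, let the weight of a $W$-value be the number of tuples containing it. The total weight is at most $(\ell+1)m$. Make each value of weight above $L$ a {\em singleton} group, and pack the other values into groups of weight at most $2L$. Split the subquery according to these $O(t)$ groups. In each group, semi-join $R(e_\emptyset)$ with all the probes. Call a group {\em large} if its weight exceeds $yL$. There are $O(t/y)$ large groups.

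We claim that, in the subquery of a group that is not large, some petal has $O(m/y)$ tuples. This is trivial if $\delta=0$, as then $y=1$. It follows from \eqref{eqn:light} for the groups of $Q_S$.

Consider a group of $Q_{\rm heavy}$. For a value $z$ of $(Z_\emptyset,A_\emptyset)$, let $P_z$ be the set of $\Phi$-values that occur with $z$ in $R(e_\emptyset)$. All of them are heavy, so $|P_z|^{1/\ell}=O(t^{1-\eta/\ell})=O(t/y^2)$. The Loomis--Whitney inequality \cite{lw49}, a case of the AGM bound, gives $|P_z|^{\ell-1}\le\prod_i|P_z[\Phi\setminus\{F_i\}]|$. By the inequality of arithmetic and geometric means,
\[
|P_z|=|P_z|^{1/\ell}\cdot|P_z|^{(\ell-1)/\ell}\le O(t/y^2)\cdot\sum_{i=1}^\ell\big|P_z[\Phi\setminus\{F_i\}]\big|.
\]
Because of the semi-joins, the sums on the right, added over all $z$, amount to at most the number of probe tuples in the group. That number is at most $yL$. Hence $|R(e_\emptyset)|=O(tL/y)=O(m/y)$, which proves the claim.

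\step{4} Fix a subquery from Step 3. Let $x=1$ if its group is large, and $x=y$ otherwise. Choose a petal $e_{S^*}$ with $O(m/x)$ tuples, and define
\[
g_0=(t^{k-1}/x)^{1/k},\qquad g_{S^*}=t/(g_0x),\qquad g_S=t/g_0\quad(S\ne S^*).
\]
These numbers are at least 1, since $x^{k-1}\le t$. Furthermore, $\prod_Sg_S=t$ and $|R(e_S)|=O(g_Sg_0L)$ for all $S$.

For each $S$, use $(*)$ to pack the $A_S$-values of $R(e_S)$ into $O(g_S)$ buckets, each carrying $O(g_0L)$ tuples of $R(e_S)$. Discard the hub tuples that have an $A_S$-value in no bucket. Every other hub tuple determines one bucket for each $S$, and there are $O(t)$ such combinations. Cut the hub tuples of each combination into chunks of at most $L$ tuples. This creates $O(t+m/L)=O(t)$ chunks.

For each chunk, its $k$ buckets carry $O(g_0L)$ petal tuples, of which at most $kL$ share a $\Phi$-value by $(*)$. Pack their $\Phi$-values into $O(g_0)$ sets, each carrying $O(L)$ of those tuples. A cell consists of a chunk, the petal tuples carried by one of its sets, and the following:
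\begin{itemize}
\item all the relations with a positive discount, and $R(\{W,B_1\})$, which has at most $2L$ tuples in this group;
\item the probe tuples that join with the cell's tuples of $R(e_\emptyset)$.
\end{itemize}
The latter number $O(L)$. Indeed, a packed group has at most $2L$ probe tuples in all, while in a singleton group a tuple of $R(e_\emptyset)$ joins with at most one tuple of each probe.

Every result tuple is produced in exactly one cell, determined by its hub tuple and its $\Phi$-value. The subquery yields $O(tg_0)=O(t^{2-1/k}/x^{1/k})$ cells. Adding up over the large groups and the other groups, we get
\[
O\Big(\frac ty\cdot t^{2-1/k}+t\cdot\frac{t^{2-1/k}}{y^{1/k}}\Big)=O(t^{\mu-\gamma})
\]
cells. \qed

\subsection{Removing the Discounts}\label{sec:triangle}

To {\em attach a triangle} to a hyperedge $e$, create new attributes $U,U',U''$, add $U$ to $e$, and add the hyperedges $\{U,U'\}$, $\{U,U''\}$, and $\{U',U''\}$. Let $g=\sqrt t$. The next two lemmas, proved in the appendix, say that a triangle costs a factor of $g^3$ in the number of cells, and shrinks $R(e)$ by a factor of $g$ at no further cost.

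\begin{lemma}\label{lmm:tri-split}
Suppose that a triangle is attached to $e$, and that its three relations have at most $m$ tuples each. The query can be split into $O(g^3)$ subqueries in which those three relations have $O(L)$ tuples and the relation of $e$ has $O(1+|R(e)|/g)$ tuples.
\end{lemma}

\begin{lemma}\label{lmm:tri-hard}
For all large integers $g$, there is an $(L,g^3/(48\log m))$-hard query on the triangle with at most $m$ tuples per relation, in which $U$ takes its values in $[g]$.
\end{lemma}

Let $G_2$ be obtained from $G_1$ by attaching $2\,\disc(e)$ triangles to every $e$. Define $\nu=\mu+3\Delta$.

\begin{lemma}\label{lmm:g2}
\begin{enumerate}
\item[(i)] If $\delta=0$, then for every $\eta>0$ and all large integers $g$, some $(\one,m)$-bounded query on $G_2$ is $(L,t^{\nu-\eta})$-hard.
\item[(ii)] Every $(\one,m)$-bounded query on $G_2$ has a $t^{\nu-\gamma}$-decomposition, with $\gamma$ as in Lemma~\ref{lmm:g1}.
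\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the query of Lemma~\ref{lmm:g1}(i) for $\eta/2$. Replace each $R(e)$ with $R(e)\times[g]^{2\disc(e)}$, which has at most $m$ tuples, and put the query of Lemma~\ref{lmm:tri-hard} on every triangle. The new result is the cartesian product of the old result and the results of the $2\Delta$ triangles.

Consider a subquery with at most $L$ tuples per relation. Its result lies in the product of the result of its projection to $G_1$ and its results on the triangles. It thus produces at most a fraction $t^{-\mu+\eta/2}(48\log m/g^3)^{2\Delta}$ of the whole, which is at most $t^{-\nu+\eta}$ for large $g$.

(ii) Apply Lemma~\ref{lmm:tri-split} to the triangles one after another. This gives $O(g^{6\Delta})=O(t^{3\Delta})$ subqueries. In each of them, the triangle relations have $O(L)$ tuples, and the relation of each discounted $e$ has $O(m/t^{\disc(e)})$ tuples. Cutting the latter into $O(1)$ parts removes the hidden constant.

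Each subquery now projects to a legal query on $G_1$, which we decompose by Lemma~\ref{lmm:g1}(ii). In every cell, replace each discounted relation with its preimage in the subquery, and add the subquery's triangle relations. All of these have $O(L)$ tuples.
\end{proof}

\subsection{The Final Hypergraph and Its Load}\label{sec:assemble}

The number $k\nu=3k-1+3k\Delta$ is an integer that does not depend on $\ell$. Choose $\ell\ge k$ so that $\alpha q$ is an integer and $\alpha q\ge k\nu$. Let $G=(V,E)$ be the disjoint union of $k$ copies of $G_2$ and $\alpha q-k\nu$ hyperedges of one attribute each. Note that $p=\lfloor t^{\alpha q}\rfloor$ and $L=m^{1-1/q}$.

\head{Lower Bound.} Suppose $\delta=0$, and let $m=g^{2q}$ for a large integer $g$. Put the query of Lemma~\ref{lmm:g2}(i) on each copy of $G_2$, and the relation $[m]$, which is $(L,t)$-hard, on each remaining hyperedge. The fractions produced by a subquery multiply across the components. Hence the whole query is $(L,t^{\alpha q-k\eta})$-hard, and Lemma~\ref{lmm:lb} gives $\lambda(G,\one,\alpha)\ge1-1/q$.

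\head{Computing the Decompositions.} We first compute, for each copy of $G_2$, the decomposition of Lemma~\ref{lmm:g2}(ii). It is built in $O(1)$ stages, and at each stage there are $O(t^\nu)$ subqueries of $O(m)$ tuples. Give each subquery a team of $\lceil t^2\rceil$ machines. There are enough machines, because $\alpha q\ge2\nu>\nu+2$.

A subquery determines its children by labeling its tuples, using only sorting, counting by key, numbering, packing, and semi-joins. A team performs each of these operations in $O(1)$ rounds with load $O(m/t^2)$, since $m\ge t^4$; see \cite[Section 2]{hy19}. The one other operation is the partition in Step 2 of Lemma~\ref{lmm:g1}(ii). It involves at most $t^{a+1}\le m/t^2$ tuples for each light value, so it can be done locally after packing the light values onto the team's machines.

The teams then broadcast their numbers of children, which lets everyone number the children and assign them teams. This has load $O(t^\nu)=O(\sqrt m)=O(m/t^2)$. Each child team receives an evenly spread copy of its parent's labeled tuples, and filters it by labels and semi-joins. Altogether, the decompositions are computed in $O(1)$ rounds with load $O(m/t^2)=O(L/t)$.

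\head{Producing the Result.} Cut each unary relation outside the copies into $O(t)$ cells of at most $L$ tuples. Choosing one cell from every component, in all possible ways, splits the query into $O(t^{\alpha q-k\gamma})$ subqueries of $O(L)$ tuples.

Let $z=t^{k\gamma/|E|}\le t$. Cut every relation of every cell into $\lceil z\rceil$ nearly equal parts, and take all choices of one part per relation. This gives $O(t^{\alpha q})=O(p)$ subqueries of $O(L/z)$ tuples. Each machine receives $O(1)$ of them and outputs their results.

The load is $O(L/z)$. Therefore $\lambda(G,\one,\alpha)\le1-1/q$, and the inequality is strict if $\delta>0$, since then $\gamma>0$. Together with the lower bound and (F3), this proves Theorem~\ref{thm:uniform}.

\subsection{External Memory}

Consider one machine with a disk, where an I/O moves one tuple or $O(1)$ other words. Tuples are indivisible, and a result tuple can be reported, free of charge, only while all the input tuples that form it are in memory. The {\em I/O exponent} is the infimum of the $x$ such that $O(m^x)$ I/Os suffice for all $(\one,m)$-bounded queries.

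\begin{corollary}\label{cor:io}
Given $G$, an integer $q$, and a rational $x$, it is undecidable whether the I/O exponent of $G$ with a memory of $m^{1-1/q}$ tuples is below $x$.
\end{corollary}

\begin{proof}
Take $G$ and $q$ as above, and $x=\alpha+1-1/q$.

If $\delta>0$, compute the decompositions by sorting, with $O(t^\nu m\log m)$ I/Os. Then read the $O(t^{\alpha q-k\gamma})$ subqueries of size $O(L)$, each cut into $O(1)$ subqueries that fit in memory. The total cost is $O(m^x/t^{k\gamma})$.

If $\delta=0$, run any algorithm on the hard query, and divide its execution into segments of $L$ I/Os, following \cite{hk81}. At most $2L$ tuples are in memory during a segment. They form a subquery that can be split into $2^{|E|}$ subqueries with at most $L$ tuples per relation. So $\Omega(t^{\alpha q-k\eta})$ segments are needed for every $\eta>0$, and the exponent is at least $x$. The claim follows from (F3).
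\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lmm:dense}}

We start from the type-class construction of Chan and Yeung \cite{cy02}. Fix a small $\zeta>0$. Choose random variables $X_1,\dots,X_n$ with $|H(X_S)-h(S)|\le\zeta$ for all $S$. By continuity, we may assume that their joint probabilities are rational, with a common denominator $r$. Let $s$ be the largest multiple of $r$ not exceeding $\log t$.

Let $C$ consist of all sequences of $s$ outcomes in which the frequency of each outcome equals its probability. View a sequence as a tuple whose $X_i$-value is the sequence of $i$-th coordinates. Then $C[X_S]$ consists of all sequences with the frequencies of the marginal distribution of $X_S$. Its size is a multinomial coefficient, equal to $2^{sH(X_S)-O(\log s)}$. For large $t$, therefore,
\[
t^{h(S)-2\zeta}\le|C[X_S]|\le t^{h(S)+2\zeta}.
\]
Here $C[X_\emptyset]$ consists of the empty tuple.

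Permuting the $s$ positions acts transitively on $C$. So all fibers of the projection on $X_S$ have the same size, which is at most $t^{a-h(S)+4\zeta}$. Number the tuples in each fiber $1,2,\dots$, and let this number be the $Z_S$-value. The resulting relation is keyed and $(t,4\zeta)$-capped, and it has at least $t^{a-2\zeta}$ tuples.

Now go through the $2k$ cap sets. For each $T$, retain only the tuples whose projection on $T$ is among the $\lfloor t^{\cp(T)}\rfloor$ most frequent ones. Each step retains at least a fraction $t^{-4\zeta}/2$ of the tuples. What remains is keyed and $(t,0)$-capped, and has at least $4^{-k}t^{a-(8k+2)\zeta}$ tuples. It suffices to take $\zeta<\eta/(8k+2)$. \qed

\section{Proof of Lemma~\ref{lmm:sparse}}

Let $C$ be nonempty and $(t,\eta)$-capped, and let $C'$ be a maximal keyed subset of $C$. By maximality, every tuple of $C$ agrees with a tuple of $C'$ on some key $Y_S$. Assign it to the class $C_S$ for one such $S$. Then $|C_S[Y_S]|\le|C'|$, and it remains to show that $|C'|\le t^{a-\delta+\eta}$.

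Suppose not. Draw a tuple uniformly from $C'$, and let $H_t$ denote entropy to base $t$. The caps give $H_t(X_S)\le h(S)+\eta<h(S)+\delta$. Since $C'$ is keyed, $H_t(Y_S)=\log_t|C'|$, and hence
\[
H_t(X_S)\ge H_t(Y_S)-H_t(Z_S)>(a-\delta+\eta)-(a-h(S)+\eta)=h(S)-\delta.
\]
The function $S\mapsto H_t(X_S)$ is a positive multiple of an entropy function, so it lies in $\cone_n$ by (F1). Its distance from $h$ is less than $\delta$, a contradiction. \qed

\section{Proof of Lemma~\ref{lmm:lb}}

Fix a positive $\eta<\min\{\alpha,\lambda/2\}$. For a large $m$, let $Q$ be $(b,m)$-bounded and $(L,P)$-hard, where $L=m^{\lambda-\eta}$ and $P=m^{\alpha-\eta}$. Rename its values as integers of size $O(m)$, and spread its tuples evenly over the machines. Set $\omega=2^{-|E|}$ and $y=\lceil4p/(\omega P)\rceil=O(m^\eta)$.

Obtain $Q'$ by keeping each tuple of $Q$ independently with probability $1/2$. The ratio $|\join(Q')|/|\join(Q)|$ has mean $\omega$ and never exceeds 1. So it is at least $\omega/2$ with probability at least $\omega/2$. Call a run of an algorithm on $Q'$ {\em good} if this happens and the output is correct. A run is good with probability at least $\omega/3$.

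Suppose that the algorithm has load $\Lambda$. Everything a machine receives, with the rounds and senders recorded, can be written as a string of at most $s=O(\Lambda\log m)$ bits. Once the random coins are fixed, this string determines the machine's output. For each machine and each string, define the {\em support} to be the set of input tuples of $Q$ that are projections of that output. In a correct run, the support of every machine's actual string is contained in $Q'$.

A fixed support with more than $L/y$ tuples is contained in $Q'$ with probability below $2^{-L/y}$. There are at most $p2^{s+1}$ supports for each fixing of the coins. If $p2^{s+1}2^{-L/y}<\omega/3$, then some good run has only supports of at most $L/y$ tuples.

Merge the supports of this run, $y$ at a time. We get at most $\omega P/4+1$ subqueries of $Q$, with at most $L$ tuples each, that together produce $\join(Q')$. By hardness they produce at most a fraction $\omega/4+1/P<\omega/2$ of $\join(Q)$. This is impossible in a good run.

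Hence $s\ge L/y-O(\log m)$, and $\Lambda=\Omega(m^{\lambda-2\eta}/\log m)$ for infinitely many $m$. Letting $\eta$ tend to 0 proves the lemma. \qed

\section{Proof of Lemma~\ref{lmm:tri-split}}

Let $R_1$, $R_2$, and $R_3$ be the relations on $\{U,U'\}$, $\{U,U''\}$, and $\{U',U''\}$. Recall that $m=g^2L$. We may assume that $R(e)$ is nonempty. Give weight $1/m$ to each tuple of $R_1$ and $R_2$, and weight $1/|R(e)|$ to each tuple of $R(e)$. Let $w(v)$ be the total weight of the tuples with $U$-value $v$. Then $\sum_vw(v)\le3$.

\head{Values with $w(v)>1/g$.} Cut the tuples of $R(e)$ with value $v$ into at most $\lceil g\,w(v)\rceil\le2g\,w(v)$ parts of at most $\lceil|R(e)|/g\rceil$ tuples. There are $O(g)$ parts over all such $v$. Cut $R_3$ into $O(g^2)$ chunks of at most $L$ tuples, and form a subquery for every part and every chunk. Since $U$ is fixed, at most $L$ tuples from each of $R_1$ and $R_2$ join with the chunk, and we keep only those.

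\head{The Other Values.} Pack them into $O(g)$ groups of weight at most $2/g$. Within a group, the relation of $e$ has at most $2|R(e)|/g$ tuples, while $R_1$ and $R_2$ have at most $2gL$ tuples each. It remains to split one group into $O(g^2)$ subqueries.

For each $U'$-value with more than $L$ tuples in $R_1$, cut those tuples into as few {\em pure} chunks of size at most $L$ as possible. Pack the remaining $U'$-values, with their tuples, into {\em mixed} chunks of size at most $2L$. This divides $R_1$ into $O(g)$ chunks. Treat $R_2$ and $U''$ likewise.

For each of the $O(g^2)$ pairs of chunks, keep the tuples of $R_3$ that join with both. If either chunk is pure, at most $2L$ tuples are kept. Each tuple of $R_3$ is kept for at most one pair of mixed chunks. Cutting the kept tuples of every pair into pieces of size at most $L$ therefore yields $O(g^2+m/L)=O(g^2)$ subqueries.

In both cases, each result tuple is produced by exactly one subquery. \qed

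\section{Proof of Lemma~\ref{lmm:tri-hard}}

The instance follows the output-sensitive lower bound for triangles of Hu and Yi \cite{hy19}. Let $R_1=R_2=[g]\times[m/g]$. Include each pair of $[m/g]^2$ in $R_3$ independently with probability $1/(2L)$. The expected size of $R_3$ is $m/2$, so $m/4\le|R_3|\le m$ with probability $1-o(1)$.

Let $I',I''\subseteq[m/g]$ have size at most $L$ each, and let $s=|I'|+|I''|\ge1$. The expected size of $R_3\cap(I'\times I'')$ is at most $s$. By the Chernoff bound, the size exceeds $6s\log m$ with probability at most $m^{-6s}$. For each $s$ there are at most $(2m/g)^s\le m^s$ pairs $(I',I'')$. Hence we can fix an $R_3$ with $m/4\le|R_3|\le m$ that satisfies
\[
|R_3\cap(I'\times I'')|\le6(|I'|+|I''|)\log m
\]
for all such pairs.

The query has $g|R_3|\ge g^3L/4$ result tuples. Consider a subquery with at most $L$ tuples per relation. For $v\in[g]$, let $I'_v$ and $I''_v$ be the sets of values that occur with $v$ in its parts of $R_1$ and $R_2$. The subquery has at most $\sum_v6(|I'_v|+|I''_v|)\log m\le12L\log m$ result tuples. This is at most a fraction $48\log m/g^3$ of the whole. \qed

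\end{document}
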